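# The Number of Commodities Needed to Clear Markets with All-or-Nothing Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Neill et al. (2005) restore competitive equilibrium in a nonconvex market by making every binary decision a commodity. This paper asks how few commodities suffice if they must be defined before costs are known. We consider all-or-nothing plants with integer output vectors, and allow any real linear function of the on/off decisions to be a commodity. If the fleet has $N$ different output vectors, the share of the usual side payments that $r$ commodities are guaranteed to eliminate is $O(r\log\log N/\sqrt N)$. For plants of sizes $1,\dots,N$, the iterated logarithm disappears, and the number of commodities needed for equilibrium is $\Theta(\sqrt N)$. Under free entry it falls to $\Theta(\log N)$. For $N$ different 0/1 block bids, any system of at most $\sqrt N/2$ commodities eliminates nothing in the worst case. We also show that the master knapsack on $n$ items, with capacity between one and three quarters of the total weight, has integrality number $\Theta(\sqrt n)$.

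Economics, Equilibrium Pricing; Indivisibilities; Missing Markets; Mixed Integer Reformulations

## I. Introduction

Scarf (1994) showed with two plant sizes that a price on output may fail to support efficient production. O'Neill, Sotkiewicz, Hobbs, Rothkopf and Stewart (2005) attribute this failure to missing commodities. They treat each start-up as a good, fix its quantity at the optimal level, and read its price from a linear program. A market with $n$ binary decisions therefore lacks at most $n$ commodities.

It may lack far fewer. Suppose a million plants each produce either nothing or a fixed whole number of megawatts below 100. Pay a running plant one price for the tens digit of its size and another for the units digit. Whatever the costs and the demand, these eighteen prices can be set so that every plant accepts its part in the efficient schedule.

The count matters because an exchange must define its products before it receives bids. In electric power markets, whatever the listed prices cannot accomplish is left to individual side payments, known as uplift. A designer might hope that a short list of well-chosen products would eliminate most of it.

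This paper shows that no short list can guarantee this. For every fleet of all-or-nothing plants with $N$ different integer output vectors, eliminating even a fixed positive share of the uplift for all costs and demands takes $\Omega(\sqrt N/\log\log N)$ commodities. When the sizes are $1,\dots,N$, it takes $\Omega(\sqrt N)$, so pricing two digits is optimal up to a constant factor. If each size can instead be replicated freely at the same cost, as in Scarf's example, logarithmically many commodities suffice.

The lower bounds have a common explanation. With few commodities, the bundle delivered by some plant can be assembled from fractions of other plants' bundles. We choose those other plants so that a congruence makes the corresponding exchange of whole plants impossible or expensive. Prices then reward a substitution that cannot profitably be carried out.

Section II discusses earlier work. Section III defines the problem, and Section IV illustrates it. Section V contains the theorems and proofs, and Section VI gives consequences and open questions.

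## II. Related Literature

Gomory and Baumol (1960) price the cutting planes used to solve an integer program, and Wolsey (1981) studies nonlinear price functions. These objects are constructed after the costs are known. Convex hull pricing (Gribik, Hogan and Pope, 2007) keeps the original commodities and minimizes uplift. It is our benchmark. Nisan and Segal (2006) bound the dimension of price spaces through the communication needed to verify efficiency. The prices of O'Neill et al. need only support a schedule that has already been computed, which is a weaker requirement.

The closest work concerns mixed integer reformulations. Bader, Hildebrand, Weismantel and Zenklusen (2018, Example 8) use the two-digit construction to model the knapsack with weights $1,\dots,n$ by $O(\sqrt n)$ integrality constraints. Paat, Schlöter and Weismantel (2022) extend it to several rows and call the least number of such constraints the integrality number. Theorem 1 below is their construction, interpreted as prices.

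Bader et al. also prove that order $\sqrt n$ is necessary among *totally unimodular* decompositions. They use Heller's (1957) theorem that a totally unimodular matrix with $r$ rows has at most $r^2+r+1$ distinct columns. That argument does not apply here: our matrices are real, our linear programs may have fractional vertices, and only part of the gap need be closed. Lower bounds without unimodularity are known for certain other knapsacks (Bader et al., 2018) and for matching, cut and related polytopes (Cevallos, Weltge and Zenklusen, 2018). Theorem 3 applies to every integer matrix.

Several tools are borrowed. Putting vectors in isotropic position and then using orthogonality of characters follows Forster's (2002) bound on sign rank. The normalization we use is due to Cohen et al. (2015). Subadditive functions on the circle come from Gomory and Johnson (1972), and the use of random multiplicative functions in Lemma 3 follows work on GCD sums (Lewko and Radziwiłł, 2017). The upper bound for free entry combines the support argument of Eisenbrand and Shmonin (2006) with the neighborliness of cyclic polytopes (Gale, 1963).

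## III. Commodities in the LP that Solves the IP

Plant $k$ either stays off or produces $a_k\in\mathbb Z^m$ at cost $c_k$. Negative entries allow for inputs and buyers. The *fleet* is the matrix $A=(a_1,\dots,a_n)$. Given costs $c\in\mathbb R^n$ and a feasible demand $b$, an *efficient schedule* $z^*$ solves

**IP** $\qquad$ Minimize $cz$ subject to $Az=b,\ z\in\{0,1\}^n$.

A *commodity system* is a real $r\times n$ matrix $W=(w_1,\dots,w_n)$ whose row space contains that of $A$. Plant $k$ delivers the bundle $w_k$ when it runs. Thus $r$ counts all commodities, and ordinary output prices are always available. The auctioneer solves

**LP($W$)** $\qquad$ Minimize $cy$ subject to $Wy=Wz^*,\ y\in[0,1]^n$.

Let $U(W)$ be $cz^*$ minus the value of this program. By linear programming duality,

$$U(W)=\min_{p\in\mathbb R^r}\sum_k\Big[\max\{0,\,pw_k-c_k\}-(pw_k-c_k)z_k^*\Big].$$

Each term is the profit a plant gives up by following the schedule, so $U(W)$ is the least possible uplift. It vanishes exactly when some prices make $z^*$ a competitive equilibrium in the sense of O'Neill et al. Their construction is $W=I$, and convex hull pricing is $W=A$. Always $0\le U(W)\le U(A)$.

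**Definition 1:** $W$ is **complete** if, for all costs and feasible demands, some efficient schedule has $U(W)=0$. The least number of rows of a complete system is $\kappa(A)$. The **guaranteed share** of $W$ is

$$\rho(W)=\inf\Big(1-\frac{U(W)}{U(A)}\Big),$$

taken over all $b$, $c$ and efficient $z^*$ with $U(A)>0$. If there are none, $\rho(W)=1$.

Ties do not affect these notions. Adding $\varepsilon(1-2z_k^*)$ to each $c_k$ makes $z^*$ the only efficient schedule, and $U$ is continuous in $c$ for fixed $z^*$. In particular, $W$ is complete if and only if $\rho(W)=1$.

It is essential that $W$ be chosen first. Once $z^*$ is known, the single extra row $(1-2z_k^*)_k$ makes it the only feasible point of the linear program.

## IV. Plant Sizes and Block Bids

Consider three plants of sizes 2, 3 and 4, with costs 2, 2 and 4. A demand of 6 can be met only by the two even plants, at cost 6. The linear relaxation has value 5, so the uplift is 1.

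Now add the number of running plants as a second commodity. The odd plant's bundle is the average of the other two bundles. Hence $y=(\tfrac12,1,\tfrac12)$ is feasible and costs 5, and the uplift is still 1. The new commodity cannot detect the parity that excludes the cheap plant. Section V shows that every small commodity system has a similar defect.

Table 1 summarizes the results. A block bid offers one unit in each hour of a specified set, so its output vector has entries 0 and 1.

**Table 1. Number of Commodities in a Smallest Complete System**

| Fleet | At least | At most |
|---|---|---|
| Any $n$ plants, $N$ of them different | $\Omega(\sqrt N/\log\log N)$ | $n$ |
| All sizes $1,\dots,\Delta$ | $\Omega(\sqrt\Delta)$ | $2\lfloor\sqrt\Delta\rfloor$ |
| All block bids over $m$ hours, $m$ even | $2^{m/2-1}$ | $2^{m/2+1}-2$ |
| All sizes $1,\dots,\Delta$, free entry | $(1-o(1))\log_2\Delta$ | $(2+o(1))\log_2\Delta$ |

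## V. General Formulation and Proofs

We begin with the known construction.

**Theorem 1** (Bader et al.; Paat et al.)**:** Suppose every $a_k$ equals $u_k+v_k$, with $u_k\in B_1\cup\{0\}$ and $v_k\in B_2\cup\{0\}$. Then $\kappa(A)\le|B_1|+|B_2|$.

**Proof:** Create one commodity for each element of $B_1$ and one for each element of $B_2$. Plant $k$ delivers one unit of $u_k$ and one of $v_k$, omitting zeros. The rows of $A$ are combinations of the rows of this $W$. Moreover, $W$ is a submatrix of the incidence matrix of a bipartite graph, so it is totally unimodular. Hence LP($W$) has a binary optimum, which is feasible for IP. □

Writing sizes in base $\lfloor\sqrt\Delta\rfloor+1$, or dividing the hours into two halves, gives the middle two upper bounds in Table 1. For columns in $\{0,\dots,\Delta\}^m$, divide the coordinates into halves, splitting one coordinate into two digits if $m$ is odd. This gives $\kappa(A)\le3(\Delta+1)^{m/2}$.

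For the lower bounds, we first turn a fractional substitution into a market.

**Lemma 1:** Let $\theta\in\mathbb R^m$ and $\nu_k=|\sin(\pi\,\theta\cdot a_k)|$. Suppose $w_j=\sum_kg_kw_k$, where all $|g_k|\le1$, $g_j\ge0$ and $\nu_j>0$. Then

$$\rho(W)\le\frac1{\nu_j}\sum_k\nu_k|g_k|.$$

**Proof:** We may assume the right side is less than 1. Set $z_j^*=0$. For $k\ne j$, set $z_k^*=1$ if $g_k>0$ and $z_k^*=0$ if $g_k<0$. If $g_k=0$, either value will do. Put $b=Az^*$, $c_j=-\nu_j$, and $c_k=\nu_k(1-2z_k^*)$ for $k\ne j$. For every $y\in[0,1]^n$,

$$c(y-z^*)=\sum_{k\ne j}\nu_k|y_k-z_k^*|-\nu_jy_j.\tag{5.1}$$

If $y$ is feasible for IP and $y_j=1$, then $a_j=-\sum_{k\ne j}(y_k-z_k^*)a_k$. Since $|\sin|$ is even and subadditive, (5.1) is nonnegative. It is also nonnegative if $y_j=0$. Thus $z^*$ is efficient.

Equation (5.1) gives $U(A)\le\nu_j$. The point $y=z^*+e_j-g$, where $e_j$ is a unit vector, is feasible for LP($W$). It gives $U(W)\ge\nu_j-\sum_k\nu_k|g_k|>0$. □

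The next result supplies such substitutions.

**Lemma 2** (Cohen et al., 2015, Lemma 1)**:** Let $w_1,\dots,w_N\in\mathbb R^r$ and $\alpha>0$. There are $\mu_k\in[0,1]$, at most $r/\alpha$ of them different from 1, such that $\mu_k^2w_k^TG^+w_k\le\alpha$ for all $k$. Here $G=\sum_k\mu_k^2w_kw_k^T$, and $G^+$ is its pseudoinverse.

We work in the range of $G$, which has dimension at most $r$. The vectors $\psi_k=G^{-1/2}\mu_kw_k$ satisfy

$$\sum_k\psi_k\psi_k^T=I,\qquad|\psi_k|^2\le\alpha.\tag{5.2}$$

Suppose $\mu_j=1$, and let weights $\omega_k\ge0$ make $M=\sum_k\omega_k\psi_k\psi_k^T$ invertible. Define

$$g_k=\mu_k\omega_k\,\psi_k^TM^{-1}\psi_j.\tag{5.3}$$

Then $g_j\ge0$ and $\sum_kg_kw_k=G^{1/2}\psi_j=w_j$. We apply this to $N$ selected plants and set $g_k=0$ for all others. Below, $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 2:** Suppose $N$ columns of $A$ are nonzero and pairwise distinct modulo 2, as distinct nonempty block bids are. Every commodity system with $r\le\sqrt N/2$ rows has $\rho(W)=0$.

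**Proof:** Since $r\ge1$, we have $N\ge4$. Integer vectors on one line occupy at most one nonzero class modulo 2, so $r\ge\operatorname{rank}A\ge2$. Apply Lemma 2 with $\alpha=1.04\,r/N$. Then $\alpha r\le0.26$, $\alpha\le0.13$, and some $j$ has $\mu_j=1$.

Choose $\theta$ uniformly from $\{0,\tfrac12\}^m$. The signs $\epsilon_k=\cos(2\pi\theta\cdot a_k)$ have mean zero and are pairwise uncorrelated. Take $\omega_k=1+\epsilon_k$. By (5.2),

$$\mathbb E\|M-I\|_F^2=\sum_k|\psi_k|^4\le\alpha r\le0.26.$$

Since $\epsilon_j=-1$ with probability $\frac12$, some $\theta$ has both $\epsilon_j=-1$ and $\|M-I\|_F^2\le0.52$. All eigenvalues of $M$ then exceed $0.27$, so (5.3) gives $|g_k|\le2\alpha/0.27<1$. Also $\nu_j=1$, and $\omega_k\nu_k=0$ for every selected $k$. Lemma 1 completes the proof. □

Parity does not distinguish the columns of a general fleet. We will instead draw $\theta$ from the whole cube, and must then control the correlations between proportional columns.

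Call a collection of $N$ columns **different** if none is zero and no two are equal or opposite. Call it **gapless** if, in addition, its members on each line through the origin are, up to sign, $v,2v,\dots,Dv$ for some $v$ and $D$. The nonzero points of $\{0,\dots,\Delta\}^m$ are gapless, as is any collection of pairwise nonproportional nonzero columns.

For a collection of different columns, let $\Gamma(H)$ count the solutions $(k,l,s,t)$ of

$$sa_k=\pm ta_l,\qquad s,t\in\{1,\dots,H\}.$$

Define

$$\sigma_i=2^{-i}\sqrt{\Gamma(2^{i+2})/N},\qquad\tau=\sum_{i\ge0}\sigma_i.$$

Since $\Gamma(H)\ge NH$, we have $\sigma_i\ge2^{1-i/2}$ and $\tau\ge2$.

**Lemma 3:** A gapless collection has $\tau=O(1)$. Any collection of $N\ge3$ different columns has $\tau=O(\log\log N)$. The constants are absolute.

**Proof:** Solutions can be counted one line at a time. In the gapless case, each pair $(s,t)$ contributes at most $D\gcd(s,t)/\max(s,t)$ solutions on a line with $D$ columns. Grouping pairs by their greatest common divisor $d$ gives

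$$\Gamma(H)\le N\sum_{d\le H}\frac{2H}d\le2NH(1+\ln H).$$

Hence $\tau=O(1)$.

In general, the columns on a line are, up to sign, the multiples of a primitive vector by a set $X$ of positive integers. Let $\chi$ be a random completely multiplicative function whose values at primes are independent and uniform on the unit circle. Put $P=\sum_{x\in X}\chi(x)$ and $Z=\sum_{s\le H}\chi(s)$. The line contributes $\mathbb E|PZ|^2$ to $\Gamma(H)$.

Let $q=\lceil\ln N\rceil\ge2$. Since $|P|\le|X|$ and $\mathbb E|P|^2=|X|$, Hölder's inequality gives

$$\mathbb E|PZ|^2\le|X|^{1+1/q}\|Z\|_{2q}^2\le e|X|\,\|Z\|_{2q}^2.$$

Let $Z_Y$ be the sum of $\chi(l)$ over those $l\le Y$ with no prime factor at most $q^2$. Then $\mathbb E|Z_Y|^{2q}$ counts the solutions of $l_1\cdots l_q=l_1'\cdots l_q'$ in such integers. If the left side has $f$ prime factors, counted with multiplicity, there are at most $q^f\le\sqrt{l_1\cdots l_q}\le Y^{q/2}$ choices for the right side. Therefore $\|Z_Y\|_{2q}\le Y^{3/4}$.

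Let $u$ range over the integers with no prime factor above $q^2$. Then $Z=\sum_{u\le H}\chi(u)Z_{H/u}$. Applying the triangle inequality and summing over lines, we obtain, for $H=2^{i+2}$,

$$\sigma_i\le4\sqrt e\sum_{u\le H}\frac1u\Big(\frac uH\Big)^{1/4}.$$

For each $u$, the sum over $i$ is geometric. Thus $\tau$ is at most a constant times

$$\sum_u\frac1u=\prod_{\text{primes }p\le q^2}(1-1/p)^{-1},$$

which is $O(\log q)$ by Mertens' theorem. □

We can now prove the main result.

**Theorem 3:** There is an absolute constant $C$ such that, if $A$ has $N\ge3$ different columns, every commodity system with $r$ rows satisfies

$$\rho(W)\le C\,\frac{r\ln\ln N}{\sqrt N}.$$

If $A$ has a gapless collection of $N\ge1$ columns, then $\rho(W)\le Cr/\sqrt N$.

**Proof:** By Lemma 3, it suffices to show $\rho(W)=O(\tau r/\sqrt N)$. We may assume

$$\tau^3r/N\le11700^{-3}.\tag{5.4}$$

Indeed, Lemma 3 gives $\tau^2=O(\sqrt N)$. So if (5.4) fails, $\tau r/\sqrt N$ exceeds a positive absolute constant, and $\rho(W)\le1$ suffices. Note that (5.4) implies $r\le N$.

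Apply Lemma 2 with $\alpha=2r/N$, so that at least $N/2$ plants have $\mu_k=1$. Choose $\theta$ uniformly from $[0,1]^m$. Each $\theta\cdot a_k$ is then uniform modulo 1.

*Step 1: Weights that favor small $\nu_k$.* For $K=2^i$, let

$$J_i(t)=\frac3{2K^3+K}\left(\frac{\sin\pi Kt}{\sin\pi t}\right)^4$$

be the Jackson kernel. The identity

$$\left(\frac{\sin\pi Kt}{\sin\pi t}\right)^2=\sum_{|s|<K}(K-|s|)\cos2\pi st$$

shows that $J_i$ is a nonnegative trigonometric polynomial of degree less than $2K$ and mean 1. Its Fourier coefficients therefore have modulus at most 1. The identity also gives

$$J_0=1,\qquad J_i\le\tfrac32\,2^i,\qquad\int_0^1J_i(t)\sin^2\pi t\,dt\le\tfrac32\,4^{-i}.\tag{5.5}$$

Let $\lambda_i=\min\{4^i\sigma_i,\,N/r\}$, and let $L$ be the first index with $\lambda_L=N/r$. Since $4^i\sigma_i\ge2^{3i/2}$, this index exists and $2^L\le2(N/r)^{2/3}$. Define

$$\omega_k=\sum_{i=0}^L\lambda_iJ_i(\theta\cdot a_k),\qquad Q=\sum_k\omega_k\nu_k^2.$$

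By (5.5),

$$0<\omega_k\le6(N/r)^{5/3},\qquad\mathbb EQ\le\tfrac32N\tau.\tag{5.6}$$

*Step 2: Each scale has few small eigenvalues.* Put $T_i=\sum_kJ_i(\theta\cdot a_k)\psi_k\psi_k^T$. Then $T_0=I$ and $M=\sum_{i\le L}\lambda_iT_i$. Expanding in Fourier series and using (5.2),

$$\mathbb E\|T_i-I\|_F^2=\sum_{k,l}(\psi_k^T\psi_l)^2\sum_{\substack{s,t\ne0\\ sa_k+ta_l=0}}\hat J_i(s)\hat J_i(t)\le2\alpha^2\,\Gamma(2^{i+1}).$$

Let $d_i$ be the number of eigenvalues of $T_i$ below $\frac12$. Then $d_i\le4\|T_i-I\|_F^2$, so

$$\mathbb E\,d_{i+1}\le8\alpha^2N\,4^i\sigma_i^2.\tag{5.7}$$

*Step 3: Combining the scales.* Since $M\succeq\lambda_iT_i$, the matrix $M$ has at most $d_i$ eigenvalues below $\lambda_i/2$, and none below $\lambda_0$. Each eigenvalue is either at least $\lambda_L/2$ or lies in $[\lambda_i/2,\lambda_{i+1}/2)$ for some $i<L$. Hence

$$\operatorname{tr}M^{-1}\le\frac{2r}{\lambda_L}+\sum_{i<L}\frac{2d_{i+1}}{\lambda_i}.$$

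For $i<L$ we have $\lambda_i=4^i\sigma_i$. Thus (5.7) gives

$$\mathbb E\operatorname{tr}M^{-1}\le\frac{2r^2}N+16\alpha^2N\tau\le\frac{65\,\tau r^2}N.\tag{5.8}$$

*Step 4: Choosing the market.* Each $\nu_k$ is below $\frac12$ with probability $\frac13$. By Markov's inequality, with probability at least $\frac12$, at least a third of the plants with $\mu_k=1$ have $\nu_k\ge\frac12$. Each of $Q$ and $\operatorname{tr}M^{-1}$ exceeds five times its bound in (5.6) or (5.8) with probability at most $\frac15$. We can therefore fix $\theta$ such that:

1. at least $N/6$ plants have $\mu_k=1$ and $\nu_k\ge\frac12$;
2. $Q\le7.5\,N\tau$; and
3. $\operatorname{tr}M^{-1}\le325\,\tau r^2/N$.

By (5.2), the numbers $R_k=\psi_k^TM^{-1}\psi_k$ sum to $\operatorname{tr}M^{-1}$. So some plant $j$ in item 1 has $R_j\le1950\,\tau r^2/N^2$. Define $g$ by (5.3). Then

$$\sum_k\frac{g_k^2}{\omega_k}\le\sum_k\omega_k(\psi_k^TM^{-1}\psi_j)^2=R_j.$$

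By (5.6) and (5.4),

$$g_k^2\le\omega_kR_j\le11700\,(\tau^3r/N)^{1/3}\le1.$$

By the Cauchy–Schwarz inequality,

$$\sum_k\nu_k|g_k|\le\sqrt{QR_j}\le121\,\tau r/\sqrt N.$$

Since $\nu_j\ge\frac12$, Lemma 1 yields $\rho(W)\le242\,\tau r/\sqrt N$. □

Theorems 1 and 3 together determine the order of $\kappa$ for any fleet whose output vectors are exactly the nonzero points of $\{0,\dots,\Delta\}^m$. However many plants of each kind there are,

$$\kappa(A)=\Theta\big((\Delta+1)^{m/2}\big),$$

with constants independent of $m$ and $\Delta$.

In the single-output case, the lower bound persists even if the designer knows the demand, provided it is in the middle range.

**Theorem 4:** Let $A=(1,2,\dots,n)$ with $n\ge8$, and let $S=n(n+1)/2$. Fix an integer $b\in[S/4,3S/4]$.

1. Every commodity system with $r$ rows has guaranteed share $O(r/\sqrt n)$ even when the demand is restricted to $b$.
2. Let $\mathcal P=\{y\in[0,1]^n:Ay\le b\}$. The least number of rows of an integer matrix $V$ such that
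$$\operatorname{conv}\{y\in\mathcal P:Vy\text{ is integral}\}=\operatorname{conv}(\mathcal P\cap\mathbb Z^n)$$
is $\Theta(\sqrt n)$.

**Proof:** Apply the proof of Theorem 3 to the sizes divisible by 8. They form a gapless collection of $N=\lfloor n/8\rfloor$ columns, with total size $4N(N+1)\le S/4$. All other plants have $g_k=0$, so Lemma 1 lets us turn them on or off as we please.

Listed in increasing order, each of these other sizes is at most one more than the sum of its predecessors. Their subset sums therefore include every integer from 0 to their total, which is at least $3S/4$. We can thus arrange $Az^*=b$. This proves part 1.

For part 2, let $W$ consist of the rows of $A$ and $V$. If $Az^*=b$, every feasible point of LP($W$) lies in $\operatorname{conv}(\mathcal P\cap\mathbb Z^n)$ and on its face $Ay=b$. It is therefore a convex combination of feasible points of IP. Hence $U(W)=0$ for all costs, and part 1 gives the lower bound. The upper bound is Example 8 of Bader et al. (2018). □

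Finally, suppose any number of plants of size $k\in\{1,\dots,\Delta\}$ can be built at cost $c_k$ each, so that $z$ ranges over the nonnegative integer vectors. Prices now support $z^*$ if $pw_k\le c_k$ for all $k$, with equality whenever $z_k^*>0$. As before, $W$ is complete if every feasible market has a supported efficient schedule.

**Theorem 5:** Under free entry, the least number of rows of a complete system lies between $(1-o(1))\log_2\Delta$ and $(2+o(1))\log_2\Delta$.

**Proof:** The feasible set is finite. Choose an efficient $z^*$ that is a vertex of its convex hull, and let $F$ be the set of sizes it uses. The subset sums of $F$ are distinct. Otherwise, some nonzero $h\in\{0,\pm1\}^F$ would make both $z^*+h$ and $z^*-h$ feasible. Thus $|F|\le s$, where $s=(1+o(1))\log_2\Delta$ is the largest integer with $2^s\le s\Delta+1$.

Take $w_k=(1,k,\dots,k^{2s})$, so that the payment can be any polynomial of degree at most $2s$ in the size. Let $f$ be a polynomial of degree at most $s$ agreeing with $c$ on $F$. For large $\Lambda$, the payment

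$$f(k)-\Lambda\prod_{l\in F}(k-l)^2$$

supports $z^*$. Hence $2s+1$ commodities suffice.

For the lower bound, let $t=(1-o(1))\log_2\Delta$ be the largest integer with $(t+1)2^t\le\Delta$, and put $B=t2^t$. Give the sizes $B+2^i$, $0\le i<t$, arbitrary costs in $[0,1]$. Give every other size the cost $t+1$. Let $b=tB+2^t-1$.

Fewer than $t$ cheap plants produce less than $tB$, and more than $t$ produce more than $b$. Also, $t$ powers of two that sum to $2^t-1$ must be distinct, because merging equal powers would give a binary expansion with fewer than $t$ ones. So the only efficient schedule uses each cheap size once.

Supporting prices must then reproduce $t$ arbitrary costs. The corresponding columns of $W$ are therefore linearly independent, and $r\ge t$. □

## VI. Conclusions, Applications, and Extensions

For all-or-nothing plants of every size up to a limit, the number of commodities needed for equilibrium grows as the square root of that limit. Free entry reduces it to the logarithm. Without free entry, a system much smaller than the square root guarantees almost none of the benefit.

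Consider a day-ahead auction that admits every block bid over 24 hours. Theorem 1 gives 8,190 products that always support the efficient schedule. By Theorem 2, for any list of at most 2,047 products there are bids at which the uplift is positive and exactly as large as under hourly prices alone. These are worst-case statements, and a short list may still perform well on typical bids.

The lower bounds do not depend on negative costs or on exact balance. Suppose outputs are nonnegative and nonzero, and demand takes the form $Az\ge b$. Add a large multiple of each plant's total output to its cost in Lemma 1. All costs become positive, $z^*$ remains efficient, and both estimates of the uplift remain valid.

Three questions are left open. First, we do not know whether the factor $\log\log N$ can be removed for every fleet. Second, Heller's theorem suggests the exact inequality $\kappa(\kappa+1)/2\ge N$, which we have not proved. Third, plants with several operating modes or private continuous decisions may need more commodities than those studied here, and their count remains to be determined.

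## References

Bader, J., Hildebrand, R., Weismantel, R., and Zenklusen, R., "Mixed Integer Reformulations of Integer Programs and the Affine TU-dimension of a Matrix," *Mathematical Programming*, 169, 2018. arXiv:1508.02940.

Cevallos, A., Weltge, S., and Zenklusen, R., "Lifting Linear Extension Complexity Bounds to the Mixed-Integer Setting," *Proceedings of SODA*, 2018.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A., "Uniform Sampling for Matrix Approximation," *Proceedings of ITCS*, 2015. arXiv:1408.5099.

Eisenbrand, F., and Shmonin, G., "Carathéodory Bounds for Integer Cones," *Operations Research Letters*, 34, 2006.

Forster, J., "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65, 2002.

Gale, D., "Neighborly and Cyclic Polytopes," *Proceedings of Symposia in Pure Mathematics*, 7, 1963.

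Gomory, R. E., and Baumol, W. J., "Integer Programming and Pricing," *Econometrica*, 28, 1960.

Gomory, R. E., and Johnson, E. L., "Some Continuous Functions Related to Corner Polyhedra," *Mathematical Programming*, 3, 1972.

Gribik, P. R., Hogan, W. W., and Pope, S. L., "Market-Clearing Electricity Prices and Energy Uplift," Working Paper, Harvard University, 2007.

Heller, I., "On Linear Systems with Integral Valued Solutions," *Pacific Journal of Mathematics*, 7, 1957.

Lewko, M., and Radziwiłł, M., "Refinements of Gál's Theorem and Applications," *Advances in Mathematics*, 305, 2017.

Nisan, N., and Segal, I., "The Communication Requirements of Efficient Allocations and Supporting Prices," *Journal of Economic Theory*, 129, 2006.

O'Neill, R. P., Sotkiewicz, P. M., Hobbs, B. F., Rothkopf, M. H., and Stewart, W. R., Jr., "Efficient Market-Clearing Prices in Markets with Nonconvexities," *European Journal of Operational Research*, 164, 2005.

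Paat, J., Schlöter, M., and Weismantel, R., "The Integrality Number of an Integer Program," *Mathematical Programming*, 192, 2022. arXiv:1904.06874.

Scarf, H. E., "The Allocation of Resources in the Presence of Indivisibilities," *Journal of Economic Perspectives*, 8(4), 1994.

Wolsey, L. A., "Integer Programming Duality: Price Functions and Sensitivity Analysis," *Mathematical Programming*, 20, 1981.
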